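# Minimax Rates for Nonsmooth Federated Optimization with Stateless Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study federated minimization of convex Lipschitz losses over a population of $N\le\infty$ heterogeneous clients. In each of $R$ rounds, $M$ clients compute $K$ stochastic subgradients each. We determine the dimension-free minimax error up to absolute constants. It is

$$\varepsilon^\star=\frac{GD}{\sqrt{KR}}+\frac{\zeta D}{R}+\frac{\zeta D\sqrt{\min\{N,MR\}}}{MR},\tag{1}$$

where $G$ bounds the subgradients, $D$ the norm of a solution and $\zeta\le 2G$ the heterogeneity. The lower bound covers all randomized algorithms, including those that select clients adaptively and store information about each of them. The matching algorithm is stateless: clients run regularized SGD and remember nothing, and the server stores a constant number of vectors. In particular, local steps reduce the number of rounds from order $1/\varepsilon^2$ to order $1/\varepsilon$ even when the clients are arbitrarily different and none of them participates twice. The same approach determines, up to logarithmic factors, the minimax error for smooth losses with full participation and uniformly bounded heterogeneity.

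## 1 Introduction

Federated learning [12, 18] trains one model on data held by many clients. Communication is expensive, so clients take several optimization steps between consecutive exchanges with the server. Understanding what these local steps can achieve on heterogeneous data is a basic theoretical question of the area [12, 23, 28].

The question is most delicate in the *cross-device* regime, where the population is large and a client may never be contacted again. The communication-efficient methods for nonsmooth problems in [15, 22, 24] contact every client in every round, and each client resumes from its own stored variables. Neither is possible across devices. Minibatch SGD remains available, but its worst-case error is of order $GD/\sqrt R$ however much the clients compute.

In this work we ask for the best error attainable with given budgets of rounds, participants and local steps, and whether attaining it requires any per-client memory.

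**Contributions.** Our first and main contribution is a stateless algorithm whose error is at most a constant times Eq. (1), for every population size and participation level. The budget of $K$ steps holds for every client in every round, and the bound has no logarithmic factors. To our knowledge, no earlier stateless method was known to be optimal under such a budget, even for $N=\infty$ and $\zeta=2G$.

Our second contribution is a matching lower bound for algorithms with unrestricted memory. Client state therefore improves the worst-case error by at most a constant factor.

Our third contribution concerns smooth losses with full participation. The minimax error was known up to logarithms for identical clients [27], while the case of small positive heterogeneity was left undetermined in [28]. For $L$-smooth losses we show that, up to logarithms, uniformly bounded heterogeneity adds the term $\min\{LD^2/R^2,\ \zeta D/R\}$.

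Our server minimizes the average of the clients' Moreau envelopes. A client that starts from scratch estimates the gradient of its envelope only to accuracy $G/\sqrt K$. Treating this error as an arbitrary bias would leave a term $GD/\sqrt K$ that does not decrease with $R$. However, the mean of the estimate is also the slope of a nearly tight *global* lower bound on the envelope. We design an accelerated, variance-reduced method for which errors of this kind cost only $GD/\sqrt{KR}$.

**Paper Organization.** Sec. 2 describes the setting. Sec. 3 analyzes a routine used by both the clients and the server, and Sec. 4 relates the average envelope to the original objective. Sec. 5 presents the federated algorithm and its error bound. Sec. 6 establishes optimality and treats smooth losses, and Sec. 7 lists remaining questions.

**Previous Work.** With full participation and stateful clients, $O(1/\varepsilon)$ rounds and $O(1/\varepsilon^2)$ subgradients per client suffice [15, 22, 24]. With exact proximal oracles and $\zeta$ of order $G$, the optimal rate is known for $N=\infty$ [30] and, up to logarithms, for $M=1$ [29]. Those two works also accelerate on Moreau envelopes, but they do not limit the work needed for a proximal step. Envelopes are combined with inner subgradient loops in [25], using warm starts, and in [3], using multilevel debiasing. The latter estimator is cheap in expectation, but its longest runs have length at least of order $1/\varepsilon^2$. Proximal local objectives appear in federated learning in [9, 17], and stateless control variates for smooth losses in [13]. Adaptivity across smooth and nonsmooth regimes, which we do not address, is studied in [26].

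For smooth losses, the Local SGD bound of [28] contains the heterogeneity term $(LD^2)^{1/3}(\zeta D/R)^{2/3}$, which our method replaces with $\zeta D/R$. If heterogeneity is bounded only at the optimum, accelerated minibatch SGD is already minimax optimal [23].

Our proofs use several known techniques. Denevi et al. [5] showed, for empirical risks of linear models, that the last iterate of regularized SGD gives an approximate subgradient of the Moreau envelope. Props. 2 and 3 are a version of that result for general convex losses. A related use of duality gaps appears in [16]. Alg. 1 is a form of dual averaging [21] with the limited momentum of intermediate gradient methods [7, 10], which controls the accumulation of oracle errors described in [6]. We use the control variate of [11], the variance cancellation of [1], and two levels of momentum as in [19]. The lower bounds adapt the chain constructions of [2, 20, 29, 30], with random directions on disjoint coordinates as in [8].

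## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $[k]=\{1,\dots,k\}$. Client $i$ has a convex loss $f_i:\mathbb R^d\to\mathbb R$. The client distribution $P$ is uniform on $[N]$ when $N<\infty$, and is an arbitrary distribution when $N=\infty$. The objective $F=\mathbb E_{i\sim P}f_i$ is finite and has a minimizer $x^\star$ with $\|x^\star\|\le D$.

**Assumption 1 (Bounded Subgradients).** Queried at $x$, the oracle of client $i$ uses fresh randomness to return a vector $v$ with $\mathbb Ev\in\partial f_i(x)$ and $\mathbb E\|v\|^2\le G^2$.

**Assumption 2 (Bounded Heterogeneity).** Every function $f_i-F$ is $\zeta$-Lipschitz.

Under Asm. 1 each $f_i$ is $G$-Lipschitz, so Asm. 2 always holds with $\zeta=2G$. This value corresponds to arbitrary heterogeneity.

### 2.1 Federated Algorithms

In each of $R$ rounds, at most $M\le N$ clients are active. If $N<\infty$, the algorithm selects them using the information from earlier rounds. If $N=\infty$, they are new independent draws from $P$. Each active client makes at most $K$ sequential queries to its oracle. A query may depend on shared random bits, on all answers from earlier rounds, and on that client's answers in the current round. After round $R$ the algorithm outputs a point $\hat x$. Throughout, $N,K,R\ge2$.

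The *minimax error* is

$$\mathcal E=\sup_d\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb EF(\hat x)-F(x^\star).$$

We call an algorithm *stateless* if active clients exchange $O(1)$ vectors with the server and retain nothing after the round, and the server stores $O(1)$ vectors. The infimum above is not restricted to such algorithms.

### 2.2 Moreau Envelopes

For a parameter $\lambda>0$, define

$$\phi_i(x)=\min_u\Big\{f_i(u)+\frac\lambda2\|u-x\|^2\Big\},\qquad \phi=\mathbb E_{i\sim P}\,\phi_i,$$

and let $\operatorname{prox}_i(x)$ be the minimizer. The envelope $\phi_i$ is convex and $\lambda$-smooth, with $\nabla\phi_i(x)=\lambda(x-\operatorname{prox}_i(x))$ [4, Prop. 12.29]. We denote the envelope of $F$ by $F_\lambda$. In general it differs from $\phi$.

A vector $g$ is a *$\delta$-subgradient* of $h$ at $x$ if $h(u)\ge h(x)+\langle g,u-x\rangle-\delta$ for all $u$.

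## 3 Dual Averaging with an Anchor

This section introduces a routine that approximately minimizes $h+\frac\rho2\|\cdot-x\|^2$, where $x$ is called the anchor. It returns a point and the slope of a lower model of $h$.

The routine takes weights $a_t>0$ and momentum parameters $n_t\ge1$, with $n_1=1$. We put

$$W_t=\sum_{j\le t}a_j,\qquad b_t=\beta+\rho W_t,\qquad \pi_t=a_tn_t-a_{t+1}(n_{t+1}-1)\ \ (t<m),\qquad \pi_m=a_mn_m.$$

We require $\pi_t\ge0$. Note that $\sum_t\pi_t=W_m$.

> **Algorithm 1: Anchored Dual Averaging**
>
> **Input** closed convex set $X$, anchor $x\in X$, length $m$, sequences $(a_t)$ and $(n_t)$, $\beta>0$, $\rho\ge0$
>
> **Initialization** $w_0=z_0=x$
>
> **For** $t=1$ to $m$
> - Set $q_t=w_{t-1}+(z_{t-1}-w_{t-1})/n_t$
> - Receive a gradient estimate $v_t$ at $q_t$
> - Let $z_t$ be the projection onto $X$ of $x-b_t^{-1}\sum_{j\le t}a_jv_j$
> - Set $w_t=w_{t-1}+(z_t-w_{t-1})/n_t$
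>
> **Return** $w=W_m^{-1}\sum_t\pi_tw_t$ and $g=W_m^{-1}\sum_ta_tv_t$

Unless stated otherwise, $X=\mathbb R^d$. The following bound is proved in App. A.

**Proposition 1 (Main Inequality for Alg. 1).** *Let $h$ be convex, with subgradients $h'(q)$ satisfying*

$$h(u)\le h(q)+\langle h'(q),u-q\rangle+\tfrac L2\|u-q\|^2+\Gamma\|u-q\|\qquad\text{for all }u,q.$$

*Suppose that $v_t$ is square integrable, that its conditional mean $\bar v_t$ given the past is a $\delta$-subgradient of $h$ at $q_t$, and that $2La_t\le n_tb_{t-1}$. Define the affine minorants of $h$*

$$\ell_t(u)=h(q_t)+\langle\bar v_t,u-q_t\rangle-\delta,\qquad \ell=W_m^{-1}\sum_ta_t\ell_t .$$

*Then, with $\rho'=\rho+\beta/W_m$,*

$$\mathbb E\Big[h(w)+\frac\rho2\|w-x\|^2\Big]\le\mathbb E\ell(x)+\mathbb E\min_{u\in X}\Big\{\langle g,u-x\rangle+\frac{\rho'}2\|u-x\|^2\Big\}+\mathrm{Err},\tag{2}$$

$$\mathrm{Err}=\frac1{W_m}\sum_{t=1}^m\Big[a_tn_t\delta+\frac{a_t^2}{b_{t-1}}\,\mathbb E\big(\|v_t-h'(q_t)\|+\Gamma\big)^2\Big].$$

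For $X=\mathbb R^d$ the minimum in Eq. (2) equals $-\|g\|^2/(2\rho')$. Moreover, the slope of $\ell$ has the same expectation as $g$. Hence, for every fixed $u$,

$$\mathbb E\ell(x)=\mathbb E\ell(u)+\langle\mathbb Eg,x-u\rangle\le h(u)+\langle\mathbb Eg,x-u\rangle.\tag{3}$$

We now specify what the server needs from a client. We call a random pair $(w,g)$ a *$\delta$-certificate* for $f_i$ at $x$ if, for all $u$,

$$\mathbb E\Big[f_i(w)+\frac\lambda2\|w-x\|^2\Big]\le f_i(u)+\langle\mathbb Eg,x-u\rangle-\frac{\mathbb E\|g\|^2}{2\lambda}+\delta.\tag{4}$$

**Proposition 2 (Properties of a Certificate).** *If Eq. (4) holds, then*

1. *$\mathbb E\big[f_i(w)+\frac\lambda2\|w-x\|^2\big]\le\phi_i(x)+\delta$;*
2. *$\mathbb E\|g-\nabla\phi_i(x)\|^2\le2\lambda\delta$;*
3. *$\mathbb Eg$ is a $\delta$-subgradient of $\phi_i$ at $x$.*

**Proof.** The left side of Eq. (4) is at least $\phi_i(x)$. For $u=\operatorname{prox}_i(x)$ we have $x-u=\nabla\phi_i(x)/\lambda$ and $f_i(u)=\phi_i(x)-\|\nabla\phi_i(x)\|^2/(2\lambda)$. The right side then equals $\phi_i(x)-\mathbb E\|g-\nabla\phi_i(x)\|^2/(2\lambda)+\delta$, which gives the first two claims. For any $y$, the choice $u=\operatorname{prox}_i(y)$ gives

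$$\phi_i(x)+\langle\mathbb Eg,y-x\rangle-\delta\le f_i(u)+\langle\mathbb Eg,y-u\rangle-\frac{\|\mathbb Eg\|^2}{2\lambda}\le f_i(u)+\frac\lambda2\|y-u\|^2=\phi_i(y).\qquad\blacksquare$$

Let $\mathrm{Local}_i(x)$ denote Alg. 1 run with the oracle of client $i$, anchor $x$, length $\lfloor K/2\rfloor$, $a_t=t$, $n_t=1$ and $\beta=\rho=\lambda$. This is SGD on $f_i+\frac\lambda2\|\cdot-x\|^2$, started at $x$, with step sizes $t/b_t$. Its output $g$ is a multiple of the difference between $x$ and the last iterate.

**Proposition 3 (A Certificate from Local SGD).** *Under Asm. 1, $\mathrm{Local}_i(x)$ returns a $\delta$-certificate for $f_i$ at $x$, where*

$$\delta=\frac{\tau^2}{2\lambda},\qquad\tau=\frac{15G}{\sqrt K}.\tag{5}$$

The proof is in App. A.

## 4 The Cost of Heterogeneity

The server will minimize $\phi$ in place of $F$. The two functions can differ by an amount of order $G^2/\lambda$. The next result shows that one further local run reduces the cost of this substitution to order $\delta+\zeta^2/\lambda$.

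**Proposition 4 (Properties of the Surrogate).** *Let Asm. 2 hold and fix $x$.*

1. *For every client, $\|\nabla\phi_i(x)-\nabla F_\lambda(x)\|\le\zeta$.*
2. *If $i\sim P$ and $(w,g)$ is a $\delta$-certificate for $f_i$ at $x$, then $\mathbb EF(w)\le\phi(x)+\delta+\zeta^2/(2\lambda)$.*

**Proof.** Let $u_i$ and $u$ be the proximal points of $f_i$ and $F$ at $x$. Adding the strong convexity inequalities of the two proximal problems gives

$$\lambda\|u-u_i\|^2\le(f_i-F)(u)-(f_i-F)(u_i)\le\zeta\|u-u_i\|,$$

which is the first claim. For the second, Asm. 2 and Young's inequality give

$$F(w)\le f_i(w)+(F-f_i)(x)+\frac\lambda2\|w-x\|^2+\frac{\zeta^2}{2\lambda}.$$

The term $(F-f_i)(x)$ has mean zero over $i$, and the first part of Prop. 2 concludes the proof. $\blacksquare$

## 5 Minimizing the Surrogate

This section describes how the server combines the local outputs and bounds the resulting error.

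### 5.1 The Federated Algorithm

We write $g_i(x)$ for the output $g$ of a fresh run of $\mathrm{Local}_i(x)$. A *cohort* is a uniformly random set of $M$ clients if $N<\infty$, and consists of $M$ independent draws from $P$ otherwise. Set

$$m=\min\{\lceil N/M\rceil,R-1\},\quad n=\min\{m,M\},\quad\kappa=\frac mn,\quad\beta=12\kappa\lambda,\quad\rho=\frac{2\beta}{m(m+1)}.\tag{6}$$

Let $S$ be the largest integer with $(2S-1)m\le R-1$. Define $\theta_1=1$ and $\theta_s\in(0,1)$ by $(1-\theta_s)/\theta_s^2=1/\theta_{s-1}^2$.

> **Algorithm 2: Stateless Federated Algorithm**
>
> **Input** $\lambda>0$ and the parameters in Eq. (6)
>
> **Initialization** $y_0=p_0=0$
>
> **For** $s=1$ to $S$
> - Set $x_s=(1-\theta_s)y_{s-1}+\theta_sp_{s-1}$
> - If $s\ge2$, visit all clients in $m$ rounds and compute $\tilde g=\frac1N\sum_ig_i(y_{s-1})$
> - Run Alg. 1 with anchor $x_s$, parameters $m,\beta,\rho$, $a_t=t$ and $n_t=\min\{\frac{t+1}2,n\}$. Step $t$ is one round with a fresh cohort $I_t$, and uses
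> $$v_t=\frac1M\sum_{i\in I_t}g_i(q_t)\ \ \text{ if }s=1,\qquad v_t=\tilde g+\frac1M\sum_{i\in I_t}\big(g_i(q_t)-g_i(y_{s-1})\big)\ \ \text{ if }s\ge2$$
> - Call the output $(y_s,\hat g_s)$ and set $p_s=p_{s-1}-\hat g_s/(2\rho\theta_s)$
>
> **Return** the point $\hat x=w$ computed by $\mathrm{Local}_i(y_S)$ for one more client $i\sim P$

The algorithm uses $(2S-1)m+1\le R$ rounds. An active client performs at most two local runs, and hence at most $K$ queries. All sums can be accumulated as their terms arrive, so the algorithm is stateless.

If $S\ge2$, then $m=\lceil N/M\rceil$, so $m$ rounds suffice to visit the population. If $N=\infty$, then $S=1$, and the method consists of local SGD and server momentum alone.

Two choices matter for the analysis. Capping the momentum at $n$ limits the accumulation of local errors within an epoch. The regularization $\rho$ absorbs the noise in $\tilde g$, which persists throughout an epoch and is correlated with its iterates.

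### 5.2 Analysis of the Federated Algorithm

We first state the convergence rate on the surrogate, which is proved in App. B.

**Proposition 5 (Convergence Rate on $\phi$).** *Under Asm. 1 and Asm. 2, for every $\lambda>0$,*

$$\mathbb E\phi(y_S)-\phi(x^\star)\le\frac{32\beta D^2}{R^2}+\frac{11\tau^2R}\beta+\frac{\zeta^2}{6\lambda}.$$

**Theorem 6 (Error Bound for Alg. 2).** *Let Asm. 1 and Asm. 2 hold, and run Alg. 2 with*

$$\lambda=\frac{R}{12\kappa D}\sqrt{\tau^2R+\kappa\zeta^2}.$$

*Then*

$$\mathbb EF(\hat x)-F(x^\star)\le49D\Big(\frac{15G}{\sqrt{KR}}+\frac\zeta R+\frac{\zeta\sqrt{2\min\{N,MR\}}}{MR}\Big).$$

**Proof.** We split the error as $\mathrm A+\mathrm B+\mathrm C$, with

$$\mathrm A=\mathbb E[F(\hat x)-\phi(y_S)],\qquad\mathrm B=\mathbb E\phi(y_S)-\phi(x^\star),\qquad\mathrm C=\phi(x^\star)-F(x^\star).$$

Props. 3 and 4 give $\mathrm A\le\delta+\zeta^2/(2\lambda)$, where $\delta=6\kappa\tau^2/\beta\le6R\tau^2/\beta$. Prop. 5 bounds $\mathrm B$. Finally, $\mathrm C\le0$ because $\phi_i\le f_i$. Since $1/\lambda=12\kappa/\beta$, the total is at most

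$$\frac{32\beta D^2}{R^2}+\frac{17\tau^2R+8\kappa\zeta^2}\beta\le\frac{49D}R\sqrt{\tau^2R+\kappa\zeta^2}.$$

The statement follows from $\kappa=\max\{1,m/M\}\le1+2\min\{N,MR\}/M^2$. $\blacksquare$

## 6 Optimality

### 6.1 Lipschitz Losses

The next theorem shows that each term in Thm. 6 is necessary.

**Theorem 7 (Lower Bound for All Algorithms).** *Let $0\le\zeta\le2G$. Under Asm. 1 and Asm. 2, for every integer $J$ with $1\le J\le\min\{N/2,MR\}$,*

$$\mathcal E\ge\max\Big\{\frac{GD}{12\sqrt{KR+1}},\ \frac{\zeta D\sqrt J}{384\,R\min\{M,J\}}\Big\}.$$

*The hard instances have deterministic oracles and dimension polynomial in $M,K,R$.*

The proof is in App. C. Combining the two theorems gives the minimax rate.

**Corollary 8 (Minimax Error for Lipschitz Losses).** *For $0\le\zeta\le2G$, we have $c\,\varepsilon^\star\le\mathcal E\le C\varepsilon^\star$ with absolute constants $c,C>0$. The upper bound is attained by a stateless algorithm.*

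**Proof.** The upper bound is Thm. 6. For the lower bound, apply Thm. 7 with $J=1$ and with $J=\min\{\lfloor N/2\rfloor,MR\}\ge\min\{N,MR\}/3$. This gives each of the three terms of Eq. (1) up to a constant. $\blacksquare$

Equivalently, the number of rounds needed for error $\varepsilon$ is of order

$$1+\frac{G^2D^2}{K\varepsilon^2}+\frac{\zeta D}\varepsilon+\frac1M\min\Big\{\frac{\zeta^2D^2}{\varepsilon^2},\ \frac{\sqrt N\,\zeta D}\varepsilon\Big\}.$$

For example, take $N=\infty$ and arbitrary heterogeneity. Then $M$, $K$ and $R$ of order $GD/\varepsilon$ suffice. Minibatch SGD needs order $(GD/\varepsilon)^2$ rounds for every $M$ and $K$, because on a deterministic oracle it acts as an algorithm with one query per client and round.

### 6.2 Smooth Losses

We now take $N=M$ and replace Asm. 1 with the following condition.

**Assumption 3 (Smooth Losses).** Each $f_i$ is $L$-smooth, and its oracle returns an unbiased estimate of $\nabla f_i(x)$ with variance at most $\sigma^2$.

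**Theorem 9 (Minimax Error for Smooth Losses).** *Let $N=M\ge2$ and define*

$$\varepsilon^\star_{\rm sm}=\min\Big\{LD^2,\ \frac{LD^2}{K^2R^2}+\frac{\sigma D}{\sqrt{MKR}}+\min\Big\{\frac{LD^2}{R^2},\ \frac{\sigma D}{\sqrt{KR}}+\frac{\zeta D}R\Big\}\Big\}.$$

*Under Asm. 2 and Asm. 3, for absolute constants $c,C>0$,*

$$\frac{c\,\varepsilon^\star_{\rm sm}}{\log^2M}\le\mathcal E\le C\,\varepsilon^\star_{\rm sm}\log^2(KR).$$

*The upper bound is attained by a stateless algorithm.*

The proof is in App. D. In particular, up to logarithmic factors, heterogeneity does not affect the minimax error as long as $\zeta\le\sigma\sqrt{R/K}$.

## 7 Conclusion and Future Work

We have determined the dimension-free minimax error of federated convex optimization with Lipschitz losses, and shown that it can be attained without per-client memory.

Several questions remain. Our step sizes use the problem parameters, and an adaptive version would be useful. The lower bounds require high dimension and do not describe the rates in a fixed dimension. For smooth losses, we have not closed the logarithmic gap or treated partial participation. In particular, we do not know whether statelessness has a logarithmic cost in that setting.

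## References

[1] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *JMLR*, 2018.

[2] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

[3] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Stochastic bias-reduced gradient methods. *NeurIPS*, 2021.

[4] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2011.

[5] G. Denevi, C. Ciliberto, R. Grazzi, and M. Pontil. Learning-to-learn stochastic gradient descent with biased regularization. *ICML*, 2019.

[6] O. Devolder, F. Glineur, and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 2014.

[7] O. Devolder, F. Glineur, and Y. Nesterov. Intermediate gradient methods for smooth convex problems with inexact oracle. CORE Discussion Paper, 2013.

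[8] J. Diakonikolas and C. Guzmán. Lower bounds for parallel and randomized convex optimization. *COLT*, 2019.

[9] C. T. Dinh, N. H. Tran, and T. D. Nguyen. Personalized federated learning with Moreau envelopes. *NeurIPS*, 2020.

[10] P. Dvurechensky and A. Gasnikov. Stochastic intermediate gradient method for convex problems with stochastic inexact oracle. *Journal of Optimization Theory and Applications*, 2016.

[11] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

[12] P. Kairouz, H. B. McMahan, et al. Advances and open problems in federated learning. *Foundations and Trends in Machine Learning*, 2021.

[13] S. P. Karimireddy et al. Breaking the centralized barrier for cross-device federated learning. *NeurIPS*, 2021.

[14] G. Lan. An optimal method for stochastic composite optimization. *Mathematical Programming*, 2012.

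[15] G. Lan, S. Lee, and Y. Zhou. Communication-efficient algorithms for decentralized and stochastic optimization. *Mathematical Programming*, 2020.

[16] G. Lan and Z. Zhou. Dynamic stochastic approximation for multi-stage stochastic optimization. arXiv:1707.03324, 2017.

[17] T. Li et al. Federated optimization in heterogeneous networks. *MLSys*, 2020.

[18] H. B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

[19] T. Murata and T. Suzuki. Doubly accelerated stochastic variance reduced dual averaging method for regularized empirical risk minimization. *NeurIPS*, 2017.

[20] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.

[21] Y. Nesterov. Primal-dual subgradient methods for convex problems. *Mathematical Programming*, 2009.

[22] K. Palenzuela, A. Dadras, A. Yurtsever, and T. Löfstedt. Provable reduction in communication rounds for non-smooth convex federated learning. Preprint, 2025.

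[23] K. K. Patel et al. The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication. *COLT*, 2024.

[24] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal algorithms for non-smooth distributed optimization in networks. *NeurIPS*, 2018.

[25] K. K. Thekumparampil, P. Jain, P. Netrapalli, and S. Oh. Projection efficient subgradient method and optimal nonsmooth Frank–Wolfe method. *NeurIPS*, 2020.

[26] Z. Wang, A. Dadras, and A. Yurtsever. Adaptive federated optimization across smooth and nonsmooth regimes. arXiv:2610.39716, 2026.

[27] B. Woodworth, B. Bullins, O. Shamir, and N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*, 2021.

[28] B. Woodworth, K. K. Patel, and N. Srebro. Minibatch vs local SGD for heterogeneous distributed learning. *NeurIPS*, 2020.

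[29] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[30] B. Woodworth, J. Wang, A. Smith, H. B. McMahan, and N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. *NeurIPS*, 2018.

## Appendix

App. A analyzes Alg. 1 and the local solver. App. B proves the convergence rate of the server, App. C proves the lower bounds, and App. D treats smooth losses.

## A Analysis of Alg. 1

### A.1 Proof of Prop. 1

Put $r(u)=\frac\rho2\|u-x\|^2$, $H=h+r$, $\Delta_t=z_t-z_{t-1}$ and $\xi_t=\|v_t-h'(q_t)\|+\Gamma$. The point $z_t$ minimizes over $X$ the function

$$\Psi_t(u)=\sum_{j\le t}a_j\langle v_j,u-x\rangle+\frac{b_t}2\|u-x\|^2 .$$

Call the minimum $\Psi_t^\star$, so that $\Psi_0^\star=0$. Strong convexity of $\Psi_{t-1}$ gives

$$\Psi_t^\star-\Psi_{t-1}^\star\ge\frac{b_{t-1}}2\|\Delta_t\|^2+a_t\langle v_t,z_t-x\rangle+a_tr(z_t).\tag{7}$$

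Since $w_t-q_t=\Delta_t/n_t$, the upper bound on $h$ gives

$$\begin{aligned}a_tn_th(w_t)&\le a_tn_th(q_t)+a_t\langle v_t,\Delta_t\rangle+a_t\xi_t\|\Delta_t\|+\frac{La_t}{2n_t}\|\Delta_t\|^2\\&\le a_tn_th(q_t)+a_t\langle v_t,\Delta_t\rangle+\frac{a_t^2\xi_t^2}{b_{t-1}}+\frac{b_{t-1}}2\|\Delta_t\|^2 .\end{aligned}$$

The second line uses Young's inequality and $La_t/(2n_t)\le b_{t-1}/4$. Next, the identity $n_tw_t=(n_t-1)w_{t-1}+z_t$ implies

$$\Delta_t=(n_t-1)(w_{t-1}-q_t)+(x-q_t)+(z_t-x),\qquad n_tr(w_t)\le(n_t-1)r(w_{t-1})+r(z_t).$$

Substituting these relations and using Eq. (7), we obtain

$$\begin{aligned}a_tn_tH(w_t)\le{}&a_t(n_t-1)\big[h(q_t)+\langle v_t,w_{t-1}-q_t\rangle+r(w_{t-1})\big]\\&+a_t\big[h(q_t)+\langle v_t,x-q_t\rangle\big]+\Psi_t^\star-\Psi_{t-1}^\star+\frac{a_t^2\xi_t^2}{b_{t-1}} .\end{aligned}$$

Conditionally on the past, the first bracket has mean at most $H(w_{t-1})+\delta$, and the second has mean $\ell_t(x)+\delta$. Summing over $t$ and recalling that $n_1=1$ gives

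$$\sum_t\pi_t\,\mathbb EH(w_t)\le W_m\,\mathbb E\ell(x)+\mathbb E\Psi_m^\star+W_m\,\mathrm{Err}.$$

Dividing by $W_m$ and applying Jensen's inequality proves Eq. (2). $\blacksquare$

### A.2 Proof of Prop. 3

Let $k=\lfloor K/2\rfloor$. We apply Prop. 1 to $h=f_i$, with $h'(q)$ the mean oracle answer, $L=0$, $\Gamma=2G$ and zero subgradient error. Here $\pi_t=t$ and $\mathbb E\xi_t^2\le9G^2$. Also $b_{t-1}=\lambda(1+t(t-1)/2)\ge\lambda t^2/3$. Hence

$$\mathrm{Err}\le\frac{27G^2k}{\lambda W_k}=\frac{54G^2}{\lambda(k+1)}.$$

Eqs. (2) and (3) give Eq. (4), except that the denominator of the negative term is $2\rho'$, with $\rho'=\lambda(1+1/W_k)$. Since $\mathbb E\|g\|^2\le G^2$, replacing $\rho'$ with $\lambda$ costs at most $G^2/(2\lambda(W_k+1))$. The total error is at most

$$\frac{55G^2}{\lambda(k+1)}\le\frac{110G^2}{\lambda K}\le\frac{\tau^2}{2\lambda}.\qquad\blacksquare$$

## B Convergence Rate of Alg. 2

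We first check that the server's parameters are admissible in Prop. 1 with $L=\lambda$ and $\Gamma=0$.

We have $a_tn_t=\min\{W_t,nt\}$. This quantity increases by at most $t+1$ from step $t$ to step $t+1$. The claim is immediate if the minimum is $W_t$. Otherwise $n<(t+1)/2$, and the increase is at most $n$. Thus $\pi_t\ge0$.

Moreover, $a_t/n_t\le\max\{2,\kappa\}\le2\kappa$, so $2\lambda a_t\le n_t\beta\le n_tb_{t-1}$. Finally, $\rho'=2\rho$.

### B.1 Errors of the Gradient Estimates

Fix an epoch $s$, condition on the preceding epochs, and abbreviate $y=y_{s-1}$. Let $\bar g_i(q)=\mathbb Eg_i(q)$ and $\bar g=\mathbb E_{i\sim P}\bar g_i$. Define $e=0$ if $s=1$, and $e=\tilde g-\bar g(y)$ otherwise. Prop. 2 and the independence of the local runs give

$$\mathbb Ee=0,\qquad\mathbb E\|e\|^2\le\tau^2/N .\tag{8}$$

Let $\mathbb E_t$ denote expectation given everything before step $t$ of the epoch, including $e$. Then $\mathbb E_tv_t=\bar g(q_t)+e$. By Prop. 2, this is a $\delta$-subgradient at $q_t$ of the $\lambda$-smooth function

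$$h=\phi+\langle e,\cdot\rangle.$$

We also define

$$\psi_{i,t}(u)=\phi_i(q_t)+\langle\bar g_i(q_t),u-q_t\rangle-\delta,\qquad\psi_t=\mathbb E_{i\sim P}\psi_{i,t},\qquad\psi=\frac1{W_m}\sum_ta_t\psi_t .$$

These affine functions satisfy $\psi_{i,t}\le\phi_i$ and $\psi\le\phi$. The minorant of $h$ in Prop. 1 is $\ell=\psi+\langle e,\cdot\rangle$.

**Lemma 10.** *For every step $t$,*

$$\mathbb E_t\|v_t-\nabla h(q_t)\|^2\le4\tau^2+\begin{cases}2\zeta^2/M,&s=1,\\[2pt]4\lambda\big(\phi(y)-\psi_t(y)\big)/M,&s\ge2.\end{cases}$$

**Proof.** The squared bias is $\|\bar g(q_t)-\nabla\phi(q_t)\|^2\le\tau^2$, by Prop. 2 and Jensen's inequality. The variance of a cohort average is at most $1/M$ times the second moment of a single term about any fixed vector. This also holds for sampling without replacement, which can only reduce the variance between clients.

For $s=1$, Props. 2 and 4 bound the second moment of $g_i(q_t)$ about $\nabla F_\lambda(q_t)$ by $2\tau^2+2\zeta^2$.

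For $s\ge2$, fix $i$ and write

$$g_i(q_t)-g_i(y)=\big[g_i(q_t)-\bar g_i(q_t)\big]+\big[\bar g_i(q_t)-\nabla\phi_i(y)\big]+\big[\nabla\phi_i(y)-g_i(y)\big].$$

The first bracket is centered and independent of the others. The first and third have second moments at most $\tau^2$. The function $\phi_i-\psi_{i,t}$ is nonnegative and $\lambda$-smooth, so its gradient at $y$ satisfies

$$\|\nabla\phi_i(y)-\bar g_i(q_t)\|^2\le2\lambda\big(\phi_i(y)-\psi_{i,t}(y)\big).$$

The second moment of the sum is therefore at most $3\tau^2+4\lambda(\phi_i(y)-\psi_{i,t}(y))$. Averaging over $i$ completes the proof. $\blacksquare$

### B.2 Progress in One Epoch

**Lemma 11.** *Let $u=(1-\theta_s)y_{s-1}+\theta_sx^\star$. Conditionally on the preceding epochs,*

$$\mathbb E\phi(y_s)\le(1-\theta_s)\phi(y_{s-1})+\theta_s\phi(x^\star)+\mathbb E\Big[\langle\hat g_s,x_s-u\rangle-\frac{\|\hat g_s\|^2}{4\rho}\Big]+\frac{11\tau^2m}\beta+\frac{\zeta^2}{6\lambda}\mathbf 1_{s=1}.$$

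**Proof.** We apply Prop. 1 to $h$ conditionally on $e$, and then average over $e$. This gives

$$\mathbb E\Big[\phi(y_s)+\langle e,y_s-x_s\rangle+\frac\rho2\|y_s-x_s\|^2\Big]\le\mathbb E\Big[\psi(x_s)-\frac{\|\hat g_s\|^2}{4\rho}+\mathrm{Err}\Big].$$

The last two terms on the left sum to at least $-\|e\|^2/(2\rho)$. This vanishes for $s=1$. For $s\ge2$, Eq. (8), $\rho\ge\beta/m^2$ and $m\le N$ give $\mathbb E\|e\|^2/(2\rho)\le\tau^2m/(2\beta)$.

To bound $\mathrm{Err}$, we use $n_t\delta\le n\delta=6\tau^2m/\beta$, together with $a_t/b_{t-1}\le m/\beta$ and $m/(M\beta)\le1/(12\lambda)$. Lemma 10 then gives

$$\mathbb E\,\mathrm{Err}\le\frac{10\tau^2m}\beta+\begin{cases}\zeta^2/(6\lambda),&s=1,\\[2pt]\frac13\,\mathbb E[\phi(y)-\psi(y)],&s\ge2.\end{cases}$$

Because $\mathbb Ee=0$, the slope of $\psi$ has the same expectation as $\hat g_s$. The points $x_s$ and $u$ are fixed before $e$ is drawn, so

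$$\mathbb E\psi(x_s)=\mathbb E\psi(u)+\mathbb E\langle\hat g_s,x_s-u\rangle .$$

For $s=1$ we have $u=x^\star$ and $\psi(u)\le\phi(x^\star)$, which proves the claim.

The recursion for $\theta_s$ gives $1/\theta_s\ge1/\theta_{s-1}+1/2$, so $\theta_s\le2/(s+1)$. For $s\ge2$ we therefore have $1-\theta_s\ge1/3$. Since $\psi$ is affine and $\psi\le\phi$,

$$\psi(u)+\tfrac13\big(\phi(y)-\psi(y)\big)\le\theta_s\psi(x^\star)+(1-\theta_s)\phi(y)\le\theta_s\phi(x^\star)+(1-\theta_s)\phi(y).$$

Combining these bounds proves the lemma. $\blacksquare$

### B.3 Proof of Prop. 5

In Lemma 11 we have $x_s-u=\theta_s(p_{s-1}-x^\star)$. The update of $p_s$ gives

$$\langle\hat g_s,x_s-u\rangle-\frac{\|\hat g_s\|^2}{4\rho}=\rho\theta_s^2\big(\|p_{s-1}-x^\star\|^2-\|p_s-x^\star\|^2\big).$$

We subtract $\phi(x^\star)$ in Lemma 11, divide by $\theta_s^2$, take expectations and sum over $s$. The function values telescope exactly, because $\theta_1=1$ and $(1-\theta_s)/\theta_s^2=1/\theta_{s-1}^2$. Using $\theta_S\le\theta_s\le1$, we obtain

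$$\mathbb E\phi(y_S)-\phi(x^\star)\le\theta_S^2\rho D^2+\frac{11\tau^2mS}\beta+\frac{\zeta^2}{6\lambda}.$$

The definition of $S$ gives $mS\le R$ and $(2S+1)m\ge R$. Hence

$$\theta_S^2\rho\le\frac{8\beta}{(S+1)^2m^2}\le\frac{32\beta}{R^2}.\qquad\blacksquare$$

## C Proof of Thm. 7

### C.1 Hidden Directions

Both constructions use independent random directions. Each direction has its own block of $d_0$ coordinates, on which its entries are independent uniform signs divided by $\sqrt{d_0}$. The directions are therefore orthonormal. If $x$ is independent of a direction $v$ and $\|x\|\le3$, Hoeffding's inequality gives

$$\mathbb P\big(|\langle v,x\rangle|>c\big)\le2\exp(-d_0c^2/18).\tag{9}$$

In each construction we first run the algorithm against a *truncated* oracle that uses only some of the directions. We then list at most $Q$ tests of the form $|\langle v,x\rangle|\le c$, to each of which Eq. (9) applies conditionally on the past. For $d_0\ge18c^{-2}\ln(4Q)$, all tests pass with probability at least $1/2$.

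When they pass, every truncated answer will equal the true answer. By induction over the queries, the true run with the same random bits is then identical to the truncated run. The error is always nonnegative, so its expectation is at least half of any lower bound that holds on this event. Averaging over the directions yields a fixed hard instance. In both constructions, $Q$, $1/c$ and the number of directions are polynomial in $M,K,R$.

### C.2 The Cost of Local Computation

This part is the classical argument of [20, 30], included for completeness. Let $T=KR+1$ and $c=1/(8T^{3/2})$. Give every client the $2$-Lipschitz convex function

$$f(x)=\max\Big\{\max_{j\in[T]}\big(\langle v_j,x\rangle-3cj\big),\ 2\|x\|-3\Big\}.$$

The oracle returns the subgradient of minimum norm. Evaluating $f$ at $-\sum_jv_j/\sqrt T$ shows that $\min f\le-1/\sqrt T$. In particular, every minimizer has norm at most $3/2$.

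Assign time $t=(r-1)K+k$ to a client's $k$-th query in round $r$. At time $t$, the truncated oracle drops the affine pieces with $j>t$. A query at time $t$ is then independent of $v_t,\dots,v_T$, and the output is independent of $v_T$. We test all these pairs for which the point has norm at most $3$.

Suppose that the tests pass, and consider a query $x$ at time $t$. If $\|x\|\le3$, each dropped piece is at most $c-3c(t+1)<-c-3ct$, and so lies strictly below piece $t$. If $\|x\|>3$, the term $2\|x\|-3$ strictly exceeds every affine piece. In both cases the truncated function equals $f$ near $x$, so the answers agree.

The output satisfies $f(\hat x)\ge-c-3cT\ge-1/(2\sqrt T)$, and this also holds when $\|\hat x\|>3$. The expected error is thus at least $1/(4\sqrt T)$. The rescaled function $\frac{GD}3f\big(\frac{3x}{2D}\big)$ is $G$-Lipschitz and has a minimizer of norm at most $D$. It gives the first bound of Thm. 7.

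### C.3 The Cost of Communication and Participation

**The instance.** Set

$$T=\Big\lceil\frac{2R\min\{M,J\}}J\Big\rceil,\qquad\alpha=\frac1{\sqrt{JT}},\qquad c=\frac\alpha{6T}.$$

Draw directions $v_{j,k}$ for $j\in[J]$ and $k\in[T]$. Write $x_{j,k}=\langle v_{j,k},x\rangle$, with the convention $x_{j,0}=\alpha$. For $o\in\{0,1\}$ define the closed convex set

$$C_{j,o}=\big\{x:\ \|x\|\le1,\ \ x_{j,k-1}-x_{j,k}\le2c\ \text{ for all }k\in[T]\text{ with }k\equiv o \pmod 2\big\}.$$

All these sets contain the unit vector $\alpha\sum_{j,k}v_{j,k}$.

Divide the clients as evenly as possible among the $2J$ types $(j,o)$. Since $2J\le N$, each type has mass at least $1/(4J)$. When $N=\infty$, we include the types of the arriving clients among the random bits. A client of type $(j,o)$ has loss

$$f_i(x)=\frac\zeta2\operatorname{dist}(x,D\,C_{j,o}).$$

Asm. 1 and Asm. 2 hold, and $F$ attains its minimum value $0$ at a point of norm $D$. The oracle returns the gradient outside the set and zero inside it. Its answer at $x$ is therefore determined by $x$ and the projection of $x/D$ onto $C_{j,o}$. By rescaling, we take $D=1$ for the rest of the argument.

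**The truncated oracle.** Let $t_j(r)$ be the number of rounds, among the first $r$, in which a client of type $(j,0)$ or $(j,1)$ is active. In round $r$, the truncated oracle projects onto the larger set obtained by dropping the constraints with $k>t_j(r)$.

Let $\mathcal H_r$ consist of the random bits and the directions $v_{j,k}$ with $k\le t_j(r)$. By induction, $\mathcal H_r$ determines the first $r$ rounds of the truncated run and the clients selected for round $r+1$. Given $\mathcal H_r$, the remaining directions are independent and have their original law.

Consider a client of type $(j,o)$ that is active in round $r$, and put $t=t_j(r)=t_j(r-1)+1$.

- If $t\equiv o$, its projections depend only on $\mathcal H_{r-1}$ and $v_{j,t}$. Its dropped constraints have $k\ge t+2$, so they involve only directions with index at least $t+1$.
- If $t\not\equiv o$, its projections depend only on $\mathcal H_{r-1}$. Its dropped constraints have $k\ge t+1$, so they involve only directions with index at least $t$.

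In both cases each projection has norm at most $1$ and is conditionally independent of every direction in a dropped constraint. We test all these pairs. The constraint with $k=1$ is never dropped, since $t\ge1$. If the tests pass, each projection satisfies the dropped constraints and is therefore also the projection onto $C_{j,o}$.

**The output.** We have $\sum_jt_j(R)\le R\min\{M,J\}$, so at least $J/2$ indices $j$ satisfy $t_j(R)<T$. For these indices we also test $\hat x$ against $v_{j,T}$, provided that $\|\hat x\|\le2$.

Suppose that all tests pass and that $\|\hat x\|\le2$. For each such $j$,

$$\sum_{k=1}^T\big(\hat x_{j,k-1}-\hat x_{j,k}-2c\big)\ge\alpha-c-2cT\ge\frac\alpha2 .$$

The terms of parity $o$ sum to an affine function of $\hat x$ that is nonpositive on $C_{j,o}$. Each direction occurs in this function at most once, so it is $\sqrt T$-Lipschitz. Consequently,

$$\max_{o}\operatorname{dist}(\hat x,C_{j,o})\ge\frac\alpha{4\sqrt T}=\frac1{4T\sqrt J}.$$

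The same inequality holds if $\|\hat x\|>2$, because all the distances then exceed $1$.

Restoring the scale $D$, we have shown the following. With probability at least $1/2$, clients of total mass at least $1/8$ satisfy

$$\operatorname{dist}(\hat x,D\,C_{j,o})\ge\frac D{4T\sqrt J}.\tag{10}$$

The expected error is therefore at least $\zeta D/(128\,T\sqrt J)$. Since $J\le MR$, we have $T\le3R\min\{M,J\}/J$. This gives the second bound of Thm. 7. $\blacksquare$

## D Proof of Thm. 9

We use two published results.

- Accelerated minibatch SGD, which is stateless, has error $O\big(LD^2/R^2+\sigma D/\sqrt{MKR}\big)$ under Asm. 3 when $N=M$ [14, 28].
- For $M\ge2$ and every randomized algorithm, there is an instance of sufficiently high dimension with identical clients, satisfying Asm. 3, on which the expected error is at least an absolute constant times [27, Thm. 1]

$$\frac{LD^2}{K^2R^2}+\min\Big\{\frac{\sigma D}{\sqrt{MKR}},LD^2\Big\}+\min\Big\{\frac{LD^2}{R^2\log^2M},\frac{\sigma D}{\sqrt{KR}}\Big\}.\tag{11}$$

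### D.1 Lower Bound

Take $J=1$ in App. C.3, so that $T=2R$. Replace each loss with its Moreau envelope with parameter $L$. The new loss is $\chi(\operatorname{dist}(x,D\,C_{1,o}))$, where

$$\chi(t)=\min_{t'\ge0}\Big\{\frac\zeta2t'+\frac L2(t-t')^2\Big\}\ge\min\Big\{\frac{Lt^2}2,\frac{\zeta t}4\Big\}.$$

This loss is convex, $L$-smooth and $\zeta/2$-Lipschitz, and it vanishes on the same set as before. Its gradient is still determined by the projection. Hence Eq. (10) remains valid and gives a lower bound of order $\min\{LD^2/R^2,\zeta D/R\}$.

We combine this with Eq. (11) and the inequality $\min\{a,b+b'\}\le\min\{a,b\}+\min\{a,b'\}$ for nonnegative numbers. The lower bound of Thm. 9 follows.

### D.2 Upper Bound

Let $\gamma=6\log_2(KR)/K$. We construct a stateless algorithm with error

$$O\Big(\frac{\gamma^2LD^2}{R^2}+\sigma D\sqrt{\frac\gamma R}+\frac{\zeta D}R\Big).\tag{12}$$

The theorem follows by choosing, according to the parameters, the best of this algorithm, accelerated minibatch SGD, and the output $\hat x=0$, whose error is at most $LD^2/2$.

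If $\gamma>1$, accelerated minibatch SGD already satisfies Eq. (12). We therefore assume $\gamma\le1$ and set

$$\lambda=2L\gamma^2+\frac RD\sqrt{R\gamma\sigma^2+\zeta^2}.$$

**The clients.** Given an anchor with $\|x\|\le D$, a client runs Alg. 1 for $K$ steps with

$$a_1=1,\qquad a_t=\gamma W_{t-1}\ \ (t\ge2),\qquad n_t=W_t/a_t,\qquad\beta=\lambda/\gamma^2,\qquad\rho=\lambda .$$

Here $\pi_t=0$ for $t<K$. The inequality $2L\gamma^2\le\lambda$ implies $2La_t\le n_tb_{t-1}$. Moreover $a_t/b_{t-1}\le\gamma/\lambda$, so Prop. 1 applies to $f_i$ with $\mathrm{Err}\le\delta_0:=\gamma\sigma^2/\lambda$.

We have $W_K=(1+\gamma)^{K-1}\ge2^{\gamma K/2}=(KR)^3$. Thus $\rho'=\lambda(1+\omega)$, with $\omega=1/(\gamma^2W_K)\le R^{-3}$. By Eqs. (2) and (3), for all $u$,

$$\mathbb E\Big[f_i(w)+\frac\lambda2\|w-x\|^2\Big]\le f_i(u)+\langle\mathbb Eg,x-u\rangle-\frac{\mathbb E\|g\|^2}{2\lambda(1+\omega)}+\delta_0.\tag{13}$$

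To remove $\omega$ from the denominator, we bound $\mathbb E\|g\|^2$. Write $\nabla=\nabla\phi_i(x)$ and take $u=\operatorname{prox}_i(x)$ in Eq. (13). Since $\omega\le1$,

$$\tfrac14\mathbb E\|g\|^2\le\langle\mathbb Eg,\nabla\rangle-\tfrac12\|\nabla\|^2+\lambda\delta_0\le\tfrac18\mathbb E\|g\|^2+\tfrac32\|\nabla\|^2+\lambda\delta_0 .$$

Prop. 4 and $\nabla F_\lambda(x^\star)=0$ give $\|\nabla\|\le\zeta+2\lambda D\le3\lambda D$. Hence $\mathbb E\|g\|^2\le108\lambda^2D^2+8\lambda\delta_0$. Removing $\omega$ from Eq. (13) costs at most $\omega\,\mathbb E\|g\|^2/(2\lambda)$. The client therefore returns a $\delta$-certificate with

$$\delta=\frac{5\gamma\sigma^2}\lambda+\frac{54\lambda D^2}{R^3}.$$

**The server.** The server runs Alg. 1 on $\phi$ with anchor $0$, $X=\{x:\|x\|\le D\}$ and

$$m=R-1,\qquad a_t=t,\qquad n_t=(t+1)/2,\qquad\beta=4\lambda,\qquad\rho=0 .$$

It lets $v_t$ be the average of the vectors $g$ returned by all clients at $q_t$. The queries $q_t$ and the output $y$ of this run lie in $X$, so the certificates above are valid at these points.

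By Prop. 2, the conditional mean of $v_t$ is a $\delta$-subgradient of $\phi$, and $\mathbb E\|v_t-\nabla\phi(q_t)\|^2\le2\lambda\delta$. Thus $\mathrm{Err}\le R\delta$. Since $W_m\ge R^2/4$, Eqs. (2) and (3) with $u=x^\star$ give

$$\mathbb E\phi(y)-\phi(x^\star)\le\frac{8\lambda D^2}{R^2}+R\delta .$$

In the last round, one random client runs its local solver at $y$ and returns $\hat x=w$. Prop. 4 and $\phi(x^\star)\le F(x^\star)$ yield

$$\mathbb EF(\hat x)-F(x^\star)\le\frac{8\lambda D^2}{R^2}+2R\delta+\frac{\zeta^2}{2\lambda}\le\frac{116\lambda D^2}{R^2}+\frac{10R\gamma\sigma^2+\zeta^2}\lambda .$$

Substituting the value of $\lambda$ gives Eq. (12). $\blacksquare$
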